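\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Error bounds for approximations with deep smooth networks,\\ and the permanent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the limits known for ReLU networks of a given depth also hold for piecewise polynomial and logistic activations. We prove two lower bounds, and show that strengthening them would give a superpolynomial lower bound for the permanent. First, piecewise polynomial networks of polynomial size need depth $\Omega(\sqrt{m\ln m})$ to approximate a sawtooth with $2^m$ pieces. The previous bound was $\Omega(\sqrt m)$, and any further unbounded improvement implies that the permanent is hard. Second, logistic networks cannot polynomially improve the ReLU approximation rate in Sobolev spaces, at any depth, unless their weights are doubly exponentially large. Removing this restriction on the weights, even at fixed depth, again implies that the permanent is hard. So does lowering the exponent of $L$ in the $O(WL^2+WL\ln W)$ bound for the VC-dimension of piecewise polynomial networks.
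\end{abstract}

\section{Introduction}

Yarotsky \cite{yar17} bounded from both sides the size of ReLU networks that approximate the unit ball $F_{d,n}$ of the Sobolev space $\mathcal W^{n,\infty}([0,1]^d)$. His lower bounds, like those of Telgarsky \cite{tel16}, quantify what is lost by restricting the depth. For ReLU networks this loss is now well understood. Let $E_\rho(W,L)$ be the best uniform error on $F_{d,n}$ of an architecture with activation $\rho$, $W$ weights and depth $L$. For $\sigma(x)=\max(0,x)$, the VC-dimension bound of \cite{bhlm} and the argument of \cite[Theorem 4]{yar17} give
\begin{equation}\label{eq:relu}
E_\sigma(W,L)\ge c\,(WL\ln W)^{-n/d}.
\end{equation}
Rates of this order are attained by storing many bits in each weight \cite{yar18,yz20,lu21,siegel}. For fully connected networks, Nagler \cite{nagler} has recently removed the last logarithmic gap.

For other activations the picture is incomplete. For the squared ReLU $\sigma_2(x)=\sigma(x)^2$ and the logistic function $\varsigma(x)=1/(1+e^{-x})$, the results of \cite{bmm,bhlm} and \cite{km} give only
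\begin{equation}\label{eq:known}
E_{\sigma_2}(W,L)\ge c\,\big(W\min(L^2+L\ln W,\,W)\big)^{-n/d},\qquad E_\varsigma(W,L)\ge c\,W^{-4n/d}.
\end{equation}
There is a similar gap for the sawtooth $g_m$, the $m$-fold composition of the map $x\mapsto 1-|2x-1|$ on $[0,1]$. ReLU networks of size polynomial in $m$ need depth $\Omega(m/\ln m)$ to approximate it. For $\sigma_2$, the argument of \cite{tel16} gives only $\Omega(\sqrt m)$. The same square root appears in Mulmuley's lower bounds for parallel algebraic computation \cite{mul}.

One might expect these gaps to be artifacts of crude counting. Our main result is that closing them in favor of the ReLU rate would resolve a central problem of algebraic complexity theory. Consider the following hypothesis.
\begin{itemize}
\item[(P)] \emph{The permanent of an $N\times N$ matrix can be computed from its entries and the constant $1$ by $N^{O(1)}$ additions, subtractions and multiplications.}
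\end{itemize}
The negation of (P) is the constant-free form of Valiant's conjecture \cite{val,bur09}. We show that, under (P), curved activations are polynomially more efficient than ReLU at equal size and depth.

Section \ref{sec:model} fixes the network model. Section \ref{sec:upper} contains the upper bounds that follow from (P).
\begin{itemize}
\item In Subsection \ref{sec:powers} we show that, once the powers $x^{2^j}$ are available, any polynomial with a short program can be evaluated in logarithmic depth, even if the polynomial is chosen later (Proposition \ref{th:eval}).
\item In Subsection \ref{sec:digits} we reuse one set of powers many times to extract $m$ binary digits of a real number in depth $O(\sqrt{m\ln m})$. This gives a $\sigma_2$-network of that depth for $g_m$ (Theorem \ref{th:saw}).
\item In Subsection \ref{sec:smooth} we deduce that the term $WL^2$ in \eqref{eq:known} is attained up to logarithms (Theorem \ref{th:quad}), and that logistic networks of logarithmic depth beat \eqref{eq:relu} by a power of $W$ (Theorem \ref{th:logistic}).
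\end{itemize}
Section \ref{sec:lower} contains the lower bounds, which are unconditional.
\begin{itemize}
\item In Subsection \ref{sec:signs} we extend \eqref{eq:relu} to logistic networks with weights bounded by $\Lambda$, with $\ln W$ replaced by $\ln W+\ln\ln\Lambda$ (Theorem \ref{th:bounded}).
\item In Subsection \ref{sec:slow} we improve the count of polynomial pieces from \cite{tel16} (Theorem \ref{th:pieces}). The resulting depth bound for $g_m$ matches Theorem \ref{th:saw} up to a constant factor.
\end{itemize}
Section \ref{sec:discus} lists the statements about networks that would refute (P).

The scope of these results is limited. Hypothesis (P) is believed to be false, so our upper bounds are obstacles to proving lower bounds, and are not evidence that smooth activations are better. We do not determine $E_{\sigma_2}$ or $E_\varsigma$ unconditionally, and we do not improve the exponent $4$ in \eqref{eq:known} for unrestricted weights.

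The closest earlier barriers are those of Vardi and Shamir \cite{vs} and Vardi et al.\ \cite{vrps}. They concern well-behaved functions of many variables and rest on Boolean circuit complexity. They leave aside the counting arguments in fixed dimension, which are our subject. The link between real zeros and the permanent comes from Koiran's real $\tau$-conjecture \cite{koiran}, which builds on \cite{bur09,kp}; our logistic construction is a fairly direct adaptation of that line of work. The main new ideas are the reuse of powers across rounds of digit extraction, and the matching argument that the degree needs to be paid for only once per block of layers.

\section{The network model}\label{sec:model}

We use the conventions of \cite{yar17}. A hidden unit of a $\rho$-network applies $\rho$ to an affine combination of units from any earlier layers. Output units are affine. The depth is the number of layers, and the number of weights is the number of connections plus the number of computation units. An architecture is a network whose weights are left unspecified.

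The set $F_{d,n}$ consists of the functions on $[0,1]^d$ whose weak derivatives of orders $0,\ldots,n$ are bounded by $1$. The quantity $E_\rho(W,L)$ is the infimum of those $\epsilon$ for which some $\rho$-architecture with at most $W$ weights and depth at most $L$ can approximate every $f\in F_{d,n}$ with uniform error $\epsilon$. We write $E_\rho(W,L,\Lambda)$ if the weights must lie in $[-\Lambda,\Lambda]$. Positive constants $c,c_1,\ldots$ may depend on $d,n$ and on the exponent in (P), and may change between statements. Everything said about $\varsigma$ also applies to $\tanh$.

It is convenient to mix activations. We call a network \emph{algebraic} if each hidden unit has one of the activations $x$, $x^2$, $\sigma(x)$. Such a network multiplies exactly, since $4xy=(x+y)^2-(x-y)^2$. An \emph{exponential} network may also use $e^x$ and the powers $x^j$, a unit of the latter kind being charged $j$ extra weights.

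\begin{prop}\label{th:emul}
Consider an architecture with $W$ weights and depth $L$.
\begin{itemize}
\item[a)] If it is algebraic, there is a $\sigma_2$-architecture with $O(W)$ weights and depth $O(L)$ that approximates each of its functions arbitrarily well on any compact set.
\item[b)] If it is exponential (in particular, if it is algebraic), the same holds with a $\varsigma$-architecture.
\end{itemize}
\end{prop}
\begin{proof}
For a), we have $x^2=\sigma_2(x)+\sigma_2(-x)$, $4x=(x+1)^2-(x-1)^2$, and
$$\sigma(x)=\lim_{h\to 0}\frac{\sigma_2(x+h)-\sigma_2(x)}{2h}.$$
For b), choose $t_j$ with $\varsigma^{(j)}(t_j)\ne0$. Then
$$x^j=\lim_{h\to0}\frac{\sum_{i=0}^j(-1)^{j-i}\binom ji\varsigma(t_j+ihx)}{h^j\varsigma^{(j)}(t_j)},\qquad e^x=\lim_{t\to\infty}e^t\varsigma(x-t),\qquad \sigma(x)=\lim_{t\to\infty}x\,\varsigma(tx),$$
and the last product can be expressed by squares. All these limits are uniform on compact sets, and this kind of convergence is preserved under composition of continuous functions.

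Put an identity unit before and after each power unit, so that it has one incoming and one outgoing connection. Now replace every unit by the corresponding subnetwork. A power $x^j$ costs $O(j)$ weights, and every other unit or connection costs $O(1)$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Fast evaluation of polynomials from powers}\label{sec:powers}

By a \emph{program} we mean a sequence of operations $+,-,\times$ that starts from some variables and the constant $1$. Its length is the number of variables and operations. We use three known facts. The exponents in them do not depend on the objects involved.

\begin{enumerate}
\item[(F1)] (Valiant \cite{val}; see \cite[Chapter 2]{bur00}.) Let $S\ge J\ge2$. Suppose that a polynomial has one of the forms
\begin{equation}\label{eq:vnp}
\sum_{\mathbf e\in\{0,1\}^J}\beta(\mathbf e)X_1^{e_1}\cdots X_J^{e_J},\qquad \sum_{\mathbf c\in\{0,1\}^J}\Phi(\mathbf c,\mathbf X),
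\end{equation}
where $\beta$ is computed by a Boolean circuit of size at most $S$, and $\Phi$ by an arithmetic formula of size at most $S$. Then it is the permanent of a matrix of order $S^{O(1)}$ whose entries are variables or constants.
\item[(F2)] (Valiant, Skyum, Berkowitz and Rackoff \cite{vsbr}.) A polynomial of degree at most $S$ with an arithmetic circuit of size $S$ also has a circuit of size $S^{O(1)}$ and depth $O(\ln S)$, whose gates are arbitrary linear combinations and products of two factors.
\item[(F3)] Given a program without variables and an index in binary, the problem of finding that binary digit of the computed integer lies in the counting hierarchy \cite{abkm}. Under (P), every problem in the counting hierarchy has Boolean circuits of polynomial size \cite{bur09}.
\end{enumerate}

The polynomials \eqref{eq:vnp} have degree at most $S$, so (F1) and (F2) give the following.

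\begin{lemma}\label{th:vnp}
Under (P), the polynomials \eqref{eq:vnp} are computed by networks with activations $x$ and $x^2$ that have $S^{O(1)}$ weights and depth $O(\ln S)$.
\end{lemma}

The next proposition is a variant of arguments in \cite{bur09,kp,koiran}. What matters for us is that the Boolean inputs $\mathbf b$ need no preprocessing.

\begin{prop}\label{th:eval}
Assume (P). Let $p(x,b_1,\ldots,b_t)$ be computed by a program of length $s\ge2$ and have degree less than $2^K$ in $x$, where $K\le s$. Then an algebraic network with $s^{O(1)}$ weights and depth $O(\ln s)$ maps
$$\big(x,x^2,x^4,\ldots,x^{2^{K-1}},\mathbf b\big)\mapsto p(x,\mathbf b)$$
for all $x\in\mathbb R$ and $\mathbf b\in\{0,1\}^t$.
\end{prop}
\begin{proof}
Write $p(x,\mathbf b)=\sum_{i<2^K}p_i(\mathbf b)x^i$. For Boolean $\mathbf b$, measure a polynomial in $x$ by the sum of the moduli of its coefficients. If two polynomials have measure at most $a$, with $a\ge2$, then their sum, difference and product have measure at most $a^2$. Hence $|p_i(\mathbf b)|\le H$, where $H=2^{2^s}$.

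Set $G=H^2$ and consider the integer
$$\mathcal N_{\mathbf b}=p(G,\mathbf b)+H\prod_{j<K}\big(1+G^{2^j}\big)=\sum_{i<2^K}\big(p_i(\mathbf b)+H\big)G^i.$$
It has a program of length $O(s)$, which depends on $\mathbf b$ only through the substitution of zeros and ones. Since $0\le p_i(\mathbf b)+H<G$, the $e$-th binary digit of $p_i(\mathbf b)+H$, for $0\le e<2^{s+1}$, is the digit of $\mathcal N_{\mathbf b}$ with index $2^{s+1}i+e$. Denote it by $\beta(\mathbf b,i,e)$. By (F3), $\beta$ has a Boolean circuit of size $s^{O(1)}$.

Let $i_j,e_j$ denote the binary digits of $i,e$. The polynomial
$$\sum_{\mathbf v\in\{0,1\}^t}\ \sum_{i<2^K}\ \sum_{e<2^{s+1}}\beta(\mathbf v,i,e)\prod_{j=1}^tU_j^{v_j}V_j^{1-v_j}\prod_{j=0}^{K-1}Y_j^{i_j}\prod_{j=0}^{s}Z_j^{e_j}$$
has the first form in \eqref{eq:vnp}, so Lemma \ref{th:vnp} applies to it. Substitute $U_j=b_j$, $V_j=1-b_j$, $Y_j=x^{2^j}$, and the constants $Z_j=2^{2^j}$. Only the terms with $\mathbf v=\mathbf b$ remain, and their sum is $p(x,\mathbf b)+H\prod_{j<K}(1+Y_j)$. We compute the last product by a binary tree and subtract it.
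\end{proof}

\subsection{Fast extraction of binary digits}\label{sec:digits}

For $m\ge3$, let
$$X_m=\{x\in[0,1]:\dist(x,2^{-m}\mathbb Z)\ge4^{-m}\}.$$
An \emph{$m$-digit extractor} is a network with one input and $m$ outputs that returns the first $m$ binary digits $b_1,\ldots,b_m$ of every $x\in X_m$. Note that $X_m$ contains the midpoints
$$\xi_{\mathbf b}=2^{-m-1}+\sum_{j=1}^m2^{-j}b_j,\qquad\mathbf b\in\{0,1\}^m.$$

\begin{prop}\label{th:digits}
Assume (P). There is a constant $A\ge1$ such that, for all large $m$, there exist:
\begin{itemize}
\item[a)] an algebraic $m$-digit extractor with at most $m^A$ weights and depth $O(\sqrt{m\ln m})$;
\item[b)] an exponential $m$-digit extractor with at most $m^A$ weights and depth $O(\ln m)$.
\end{itemize}
Moreover, for each fixed $\gamma\in(0,1)$ and all large $m$, there exists
\begin{itemize}
\item[c)] an exponential $m$-digit extractor with at most $\exp(m^\gamma)$ weights and depth $O(1/\gamma)$.
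\end{itemize}
\end{prop}
\begin{proof}
a) The idea is as follows. We read $k$ new digits with polynomials of degree about $2^k$, which depend on the digits already found. Evaluating them directly would cost about $k$ layers in every round. By Proposition \ref{th:eval}, we can spend these $k$ layers only once.

Truncating the Taylor series of $e^{i\pi u}$ and rounding its coefficients, we find an integer $Q$ with $2^m\le Q\le2^{O(m)}$ and a polynomial $q$ of degree $O(m)$, with Gaussian integer coefficients of modulus $2^{O(m)}$, such that
$$|q(u)/Q-e^{i\pi u}|\le\eta=\tfrac12\,8^{-m},\qquad u\in[0,1].$$
For $1\le l\le m$ and $u\in[0,1]$ it follows that
\begin{equation}\label{eq:sin}
\big|Q^{-2^l}\operatorname{Im}q(u)^{2^l}-\sin(\pi2^lu)\big|\le(1+\eta)^{2^m}-1\le4^{-m}.
\end{equation}
Set $k=\lceil\sqrt{m\ln m}\,\rceil$. For $t\ge0$ and $1\le l\le k$ with $t+l\le m$, define the integer polynomial
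$$p_{t,l}(x,b_1,\ldots,b_t)=-\operatorname{Im}q(u)^{2^l},\qquad u=2^tx-\sum_{j=1}^t2^{t-j}b_j.$$
Repeated squaring, with real and imaginary parts kept separately, gives a program of length $O(m^2)$ for $p_{t,l}$. Its degree in $x$ is less than $2^K$, where $K=k+O(\ln m)$.

Suppose that $x\in X_m$ and that $b_1,\ldots,b_t$ are its first digits. Then $u\in[0,1]$ and $\sin(\pi2^lu)=\sin(\pi2^{t+l}x)$. This sine is positive if $b_{t+l}=0$ and negative if $b_{t+l}=1$. Its modulus is at least $2\dist(2^{t+l}x,\mathbb Z)\ge2\cdot4^{-m}$. By \eqref{eq:sin},
$$(2b_{t+l}-1)\,p_{t,l}\ge Q^{2^l}4^{-m}\ge1,$$
and therefore
\begin{equation}\label{eq:digit}
b_{t+l}=\sigma(p_{t,l})-\sigma(p_{t,l}-1).
\end{equation}

The network first computes $x^{2^j}$ for $j<K$ by repeated squaring. It then performs one round for each $t=0,k,2k,\ldots$ below $m$. In this round it evaluates all the $p_{t,l}$ in parallel by Proposition \ref{th:eval} and applies \eqref{eq:digit}. The digits obtained are exactly $0$ or $1$, as the next round requires. There are $m^{O(1)}$ weights, and the depth is
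$$O\big(K+\lceil m/k\rceil\ln m\big)=O(\sqrt{m\ln m}).$$

b) We use a sum with quadratic exponents, as in \cite{kptt}. For $\lambda>0$, let
$$S_l(x)=\sum_{\mathbf c\in\{0,1\}^m}(2c_l-1)\exp\Big(\lambda\big((x-\xi_{\mathbf 0})^2-(x-\xi_{\mathbf c})^2\big)\Big).$$
If $x\in X_m$ has digits $\mathbf b$, then $\xi_{\mathbf b}$ is its unique nearest midpoint. The term $\mathbf c=\mathbf b$ therefore has modulus at least $1$. Since $X_m$ is compact, we can choose $\lambda$ so that, for all $x\in X_m$, the moduli of the other terms add up to at most half of it. Then $(2b_l-1)\,2S_l(x)\ge1$, and we recover $b_l$ from $2S_l$ as in \eqref{eq:digit}.

Since $c_j^2=c_j$, the exponent in $S_l$ equals $\sum_j\lambda2^{1-j}x\,c_j+\sum_{i\le j}\kappa_{ij}c_ic_j$ with some constants $\kappa_{ij}$. Thus
$$S_l=\sum_{\mathbf c}(2c_l-1)\prod_j\big(1+c_j(Y_j-1)\big)\prod_{i\le j}\big(1+c_ic_j(Z_{ij}-1)\big),$$
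where $Y_j=\exp(\lambda2^{1-j}x)$ and $Z_{ij}=\exp(\kappa_{ij})$. This has the second form in \eqref{eq:vnp}. We compute the $Y_j$ in one layer and apply Lemma \ref{th:vnp}.

c) Take the networks for the $S_l$ given by Lemma \ref{th:vnp}, and cut them into $O(1/\gamma)$ blocks of at most $\frac\gamma2\log_2m$ consecutive layers. Each unit is a polynomial of degree at most $D=m^{\gamma/2}$ in the $m^{O(1)}$ units preceding its block, so it has $\exp(O(D\ln m))$ monomials. By polarization, a monomial of degree $j$ is a linear combination of at most $2^j$ $j$-th powers of linear forms. Each block can therefore be replaced by one layer of power units and one layer of identity units. The total number of weights is $\exp(O(m^{\gamma/2}\ln m))$.
\end{proof}

\begin{theor}\label{th:saw}
Assume (P). For large $m$, the sawtooth $g_m$ can be approximated on $[0,1]$ with error $7\cdot2^{-m}$ by a $\sigma_2$-network of depth $O(\sqrt{m\ln m})$, and by a $\varsigma$-network of depth $O(\ln m)$, each having $m^{O(1)}$ weights.
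\end{theor}
\begin{proof}
For $x\in X_m$ with digits $\mathbf b$ we have $g_m(x)=\phi+b_m(1-2\phi)$, where $\phi=2^mx-\sum_j2^{m-j}b_j$. An extractor thus gives a network $h$ that equals $g_m$ on $X_m$.

We handle the remaining inputs with the median device of \cite{lu21}. Let $\delta=4^{-m}$ and $x_j=(1-6\delta)x+3j\delta$ for $j=0,1,2$. These points lie in $[0,1]$, within $6\delta$ of $x$. Their pairwise distances lie in $[3\delta,6\delta]$ and $8\delta\le2^{-m}$, so at most one of them is outside $X_m$. The function $g_m$ has Lipschitz constant $2^m$. Hence two of the values $h(x_j)$, and so their median, are within $6\cdot2^{-m}$ of $g_m(x)$. The median of three numbers is computed by a fixed ReLU network. It remains to apply Propositions \ref{th:digits} and \ref{th:emul}.
\end{proof}

\subsection{Faster approximation of general smooth functions}\label{sec:smooth}

We now store Taylor coefficients in the digits of the weights, following \cite{bmm,yar18,yz20}. The next lemma does not use (P).

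\begin{lemma}\label{th:table}
Suppose that there is an algebraic (or exponential) $m$-digit extractor with $W_0$ weights and depth $L_0$. There is $c=c(d,n)$ such that, for every integer $N\ge2$ with $c\ln N\le m$, some algebraic (respectively, exponential) architecture of depth at most $L_0+c$, with at most
$$c\Big(\frac{N^d\ln N}{m}+\sqrt N+W_0\Big)$$
weights, approximates every $f\in F_{d,n}$ with error $cN^{-n}$.
\end{lemma}
\begin{proof}
We first locate the input. Let
$$\psi(y)=\min\big(1,\sigma(4\dist(y,\mathbb Z)-\tfrac12)\big).$$
Then $\psi(y)+\psi(y+\frac12)=1$, and $\psi$ vanishes within $\frac18$ of the integers. Put $M=\lceil\sqrt N\rceil$. Since $\dist(y,\mathbb Z)=\dist(\dist(y,M\mathbb Z),\mathbb Z)$, a ReLU network of bounded depth with $O(M)$ weights computes $\psi$ on $[0,N+1]$. Another such network computes a function $J$ with $J(y)=\lfloor y\rfloor$ whenever $\psi(y)>0$: one staircase finds $M\lfloor y/M\rfloor$, and a second finds the integer part of the remainder.

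The functions
$$\Psi_{\mathbf s}(\mathbf x)=\prod_{i=1}^d\psi(Nx_i+s_i/2),\qquad\mathbf s\in\{0,1\}^d,$$
form a partition of unity on $[0,1]^d$. If $\Psi_{\mathbf s}(\mathbf x)>0$, the numbers $j_i=J(Nx_i+s_i/2)$ lie in $\{0,\ldots,N\}$ and satisfy $|x_i-j_i/N|\le1/N$.

For $\mathbf j\in\{0,\ldots,N\}^d$, take the Taylor polynomial of $f$ of degree $n-1$ at $\mathbf j/N$. Its coefficients lie in $[-1,1]$. Round them to a common dyadic grid with step between $\frac12N^{-n}$ and $N^{-n}$, and call the result $P_{\mathbf j}$. Then
\begin{equation}\label{eq:taylor}
|f(\mathbf x)-P_{\mathbf j}(\mathbf x)|\le cN^{-n}\quad\text{if }\ \max_i|x_i-j_i/N|\le1/N.
\end{equation}
The coefficients of $P_{\mathbf j}$ are fixed affine functions of a string of $B=O(\ln N)$ bits.

Number the nodes by $\nu=\sum_i(N+1)^{i-1}j_i$, and divide them into $G$ groups of at most $\mu=\lfloor m/B\rfloor$ consecutive nodes, so that node $\nu$ lies in group $\lfloor\nu/\mu\rfloor$. We have $\mu\ge m/(2B)$ and $G=O(N^d\ln N/m+1)$. Concatenate the strings of a group, pad them to a word $\mathbf b\in\{0,1\}^m$, and call $\xi_{\mathbf b}$ the code of the group.

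Given $\nu$, two staircases with $O(G)$ weights return the number of its group and the code of that group. The first also gives the remainder $r=\nu\bmod\mu$. The extractor turns the code into $\mathbf b$. Affine units then recover each coefficient $a_0,\ldots,a_{\mu-1}$ of the $\mu$ polynomials in the group, and we select the required one as
$$a_r=\sum_{r'=0}^{\mu-1}\sigma\big(1-|r-r'|\big)\,a_{r'}.$$
These steps use $O(m)=O(W_0)$ weights. With $O(1)$ more weights we evaluate $P_{\mathbf j}(\mathbf x)$.

For each $\mathbf s$ we have obtained a network $\widetilde P_{\mathbf s}$ that equals $P_{\mathbf j}(\mathbf x)$ wherever $\Psi_{\mathbf s}(\mathbf x)>0$. By \eqref{eq:taylor}, the sum $\sum_{\mathbf s}\Psi_{\mathbf s}\widetilde P_{\mathbf s}$ approximates $f$ with error $cN^{-n}$. Only the codes depend on $f$.
\end{proof}

\begin{theor}\label{th:quad}
Assume (P). There is $a>0$ such that, for any $d,n$, all large $W$, and $\ln W\le L\le W^a$,
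$$E_\rho(W,L)\le c\Big(\frac{WL^2}{\ln L\,\ln W}\Big)^{-n/d},\qquad\rho\in\{\sigma_2,\varsigma\}.$$
In the same range, there are $\rho$-architectures with at most $W$ weights and depth at most $L$ whose VC-dimension is at least $c_1WL^2/\ln L$.
\end{theor}
\begin{proof}
Let $a=1/(4A)$ and $m=\lfloor c_2L^2/\ln L\rfloor$, with $c_2\le1$ small. The extractor of Proposition \ref{th:digits}a) has depth $O(\sqrt{c_2}\,L)$ and at most $L^{2A}\le\sqrt W$ weights. Take
\begin{equation}\label{eq:N}
N=\big\lfloor(c_3Wm/\ln W)^{1/d}\big\rfloor,
\end{equation}
with $c_3\le1$ small. Then $N\le W^{3/2}$, so $\sqrt N=o(W)$ and $\ln N\le2\ln W=o(m)$. Lemma \ref{th:table} gives an architecture with $O(c_3W)+o(W)$ weights, depth $O(\sqrt{c_2}\,L)+O(1)$, and error $O(N^{-n})$. If $c_2$ and $c_3$ are small enough, Proposition \ref{th:emul} converts it into a $\rho$-architecture with at most $W$ weights and depth at most $L$.

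For the VC-dimension, use only the lookup from the proof of Lemma \ref{th:table}, with one bit per index. It realizes any function $\{0,\ldots,Gm-1\}\to\{0,1\}$ with $O(G+W_0)$ weights. Take $G=\lfloor c_3W\rfloor$, apply Proposition \ref{th:emul}, and threshold at $\frac12$.
\end{proof}

For $L=W^\alpha$ with $0<\alpha\le\min(a,\frac12)$, Theorem \ref{th:quad} and \eqref{eq:known} give $E_{\sigma_2}=W^{-(1+2\alpha)n/d+o(1)}$ under (P). By \eqref{eq:relu}, ReLU networks cannot improve on $W^{-(1+\alpha)n/d+o(1)}$. For the logistic function, a polynomial gain appears already at logarithmic depth.

\begin{theor}\label{th:logistic}
Assume (P), and fix $d,n$.
\begin{itemize}
\item[a)] There are $a,c>0$ such that $E_\varsigma(W,c\ln W)\le W^{-(1+a)n/d}$ for all large $W$.
\item[b)] For every $r>0$ there is a fixed depth $L$ such that $E_\varsigma(W,L)\le(W\ln^rW)^{-n/d}$ for all large $W$.
\end{itemize}
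\end{theor}
\begin{proof}
For a), use Proposition \ref{th:digits}b) with $m=\lfloor W^{1/(2A)}\rfloor$. For b), use Proposition \ref{th:digits}c) with $m=\lfloor\ln^{r+2}W\rfloor$ and $\gamma=1/(r+3)$. In both cases the extractor has at most $\sqrt W$ weights, and $\ln W=o(m)$. Choose $N$ by \eqref{eq:N}. As before, we obtain a $\varsigma$-architecture with at most $W$ weights and error $O((Wm/\ln W)^{-n/d})$. This proves b), and a) with $a=1/(4A)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Hypothesis (P) is not used in this section.

\subsection{Bounds based on sign patterns}\label{sec:signs}

The usual covering argument for networks with weights bounded by $\Lambda$ loses a factor $\ln\Lambda$. Rational approximation reduces this to $\ln\ln\Lambda$. The idea of replacing a network by a rational function appears in \cite{tel17}.

\begin{theor}\label{th:bounded}
For any $d,n$ there is $c>0$ such that, for all $W\ge L\ge2$ and $\Lambda\ge3$,
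$$E_\varsigma(W,L,\Lambda)\ge c\,\big(WL(\ln W+\ln\ln\Lambda)\big)^{-n/d}.$$
\end{theor}
\begin{proof}
We first show that, for $R\ge3$, some rational function $\widetilde\varsigma$ of degree $D=O(\ln^4R)$ is within $1/R$ of $\varsigma$ on $[-R,R]$. Put $T=\ln(3R)$ and $\tau(x)=\frac12(|x+T|-|x-T|)$. Then $|\varsigma-\varsigma\circ\tau|\le e^{-T}=1/(3R)$. By Newman's theorem \cite{newman}, $|x|$ is approximated on $[-1,1]$ with error $3e^{-\sqrt j}$ by a rational function of degree at most $j$, for every $j\ge5$. Hence a rational function of degree $O(T^2)$ is within $1/(3R)$ of $\tau$ on $[-R,R]$. The function $\varsigma$ is analytic and bounded in the strip $|\operatorname{Im}z|\le\pi/2$, so truncating its Chebyshev series on $[-T-1,T+1]$ at degree $O(T^2)$ also gives error at most $1/(3R)$. Since $\varsigma$ is $1$-Lipschitz, we can take the composition of the two approximations as $\widetilde\varsigma$.

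Now let $N$ be a positive integer and $m=N^d$. As in \cite[Theorem 4]{yar17}, sums of rescaled bump functions give $c_0=c_0(d,n)\in(0,1)$ and points $\mathbf x_1,\ldots,\mathbf x_m$ with the following property. With $\epsilon=c_0N^{-n}$, for every $\mathbf z\in\{-1,1\}^m$ some $f\in F_{d,n}$ satisfies $f(\mathbf x_i)=3\epsilon z_i$ for all $i$. Suppose that an architecture with $W$ weights bounded by $\Lambda$ and depth $L$ approximates all these functions with error $\epsilon$.

Replace $\varsigma$ by $\widetilde\varsigma$, with $R=(2W\Lambda)^L/\epsilon$. By induction over the layers, all hidden units have modulus at most $2$, and their arguments have modulus at most $2W\Lambda\le R$. If the units in the first $\ell$ layers have changed by at most $e_\ell$, those in the next layer change by at most $W\Lambda e_\ell+1/R$. So the output changes by at most $(2W\Lambda)^L/R=\epsilon$. The modified architecture therefore still realizes all $2^m$ strict sign patterns at the points $\mathbf x_i$.

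For a fixed input, each unit is now a ratio of two polynomials in the weights, and the denominator does not vanish on $[-\Lambda,\Lambda]^W$. A layer multiplies the degrees by at most $2DW$. The sign of the output at $\mathbf x_i$ is thus the sign of a polynomial, the product of numerator and denominator, of degree at most $\Delta=2(2DW)^L$.

By Warren's theorem \cite{warren}, $m\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(4e\Delta m/W)^W$ strict sign patterns. Hence either $m<W$ or $m\le W\log_2(4e\Delta m/W)$. We have $\ln D=O(\ln W+\ln\ln\Lambda+\ln m)$, so in both cases
$$m\le c_1WL(\ln W+\ln\ln\Lambda+\ln m).$$
An inequality $m\le u+v\ln m$ with $v\ge1$ implies $m\le2u+2v\ln(2v)$. Therefore $N^d\le c_2WL(\ln W+\ln\ln\Lambda)$. For the least $N$ violating this bound we obtain $E_\varsigma(W,L,\Lambda)\ge c_0N^{-n}$, which is the claim.
\end{proof}

In particular, a logistic network that gains a factor $W^{-\delta}$ over $(WL)^{-n/d}$ must have weights of size $\exp\exp(W^{\Omega(1)})$.

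\subsection{Slow approximation of the sawtooth by shallow networks}\label{sec:slow}

Let $\rho$ be a continuous piecewise polynomial function with $p$ breakpoints and degree at most $q$, where $q\ge2$. In a $\rho$-network with one input, the units of layer $\ell$ have degree up to $q^\ell$. If each layer is allowed to multiply the number of pieces by this degree, one arrives at the factor $q^{L^2}$ in \cite{tel16}. We show that this cannot happen in many consecutive layers. Our use of Wronskians is in the spirit of \cite{kpt}.

\begin{theor}\label{th:pieces}
A $\rho$-network with one input, $W\ge2$ weights and depth $L$ computes a piecewise polynomial function of degree at most $q^L$ whose number of pieces $\mathcal M$ satisfies
\begin{equation}\label{eq:pieces}
\ln\mathcal M\le c\Big(L\ln W+\frac{L^2}{\ln(2+L/\ln W)}\Big),\qquad c=c(\rho).
\end{equation}
Consequently, for each fixed $A$, a $\rho$-network with at most $m^A$ weights that approximates $g_m$ with error less than $\frac12$ has depth $\Omega(\sqrt{m\ln m})$.
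\end{theor}
\begin{proof}
Call an open interval \emph{$\ell$-regular} if, on this interval, the argument of every hidden unit in the first $\ell$ layers stays within one closed polynomial piece of $\rho$. On such an interval these units are polynomials of degree at most $q^L$. The whole line is $1$-regular.

Fix $1\le j\le L$ and put $P=(W+2)^{q^j}$. We claim that an $\ell$-regular interval $I$ can be cut into at most
\begin{equation}\label{eq:block}
(P^2q^{2L}+1)(pWP+1)^j
\end{equation}
intervals that are $(\ell+j)$-regular.

Let $h_1,\ldots,h_U$, with $U\le W+1$, be the polynomials computed on $I$ by the first $\ell$ layers, including the input. Let $\mathcal E_i$ be the linear span of all products of at most $q^i$ of them, with repetitions and the empty product allowed. The space $\mathcal E_j$ has dimension $P'\le P$ and consists of polynomials of degree at most $q^{2L}$.

Choose a basis $e_1,\ldots,e_{P'}$ of $\mathcal E_j$. For each $i$, the Wronskian of $e_1,\ldots,e_i$ is a nonzero polynomial of degree at most $Pq^{2L}$. The zeros of these Wronskians cut $I$ into at most $P^2q^{2L}+1$ open intervals. P\'olya's theorem \cite{polya} states that, on an interval where none of these Wronskians vanishes, every nontrivial linear combination of $e_1,\ldots,e_{P'}$ has fewer than $P'$ zeros.

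Let $I'$ be one of these intervals, and let $I''\subset I'$ be $(\ell+i)$-regular, with $0\le i<j$. By induction on $i$, each unit in the first $\ell+i$ layers coincides on $I''$ with an element of $\mathcal E_i$. So does the argument of any unit in layer $\ell+i+1$. Its difference with a breakpoint of $\rho$ lies in $\mathcal E_j$, and therefore either vanishes identically or has fewer than $P$ zeros in $I''$. Cutting at these zeros divides $I''$ into at most $pWP+1$ intervals that are $(\ell+i+1)$-regular. After $j$ such steps we obtain \eqref{eq:block}.

Applying the claim $\lceil L/j\rceil$ times gives
$$\ln\mathcal M\le c_1\frac Lj\big(L+jq^j\ln W\big).$$
If $L<q^2\ln W$, take $j=1$. Otherwise take $j=\lfloor\frac12\log_q(L/\ln W)\rfloor$, so that $jq^j\le q^{2j}\le L/\ln W$. In both cases \eqref{eq:pieces} follows.

Suppose now that the network $\widetilde g$ approximates $g_m$ with error less than $\frac12$. Then $\widetilde g-\frac12$ strictly alternates in sign at the $2^m+1$ points $i2^{-m}$. The closure of one piece contains at most $q^L+1$ of these points, so $2^m\le(q^L+1)\mathcal M$. Together with \eqref{eq:pieces} for $W=\lceil m^A\rceil$, this gives
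$$m\le c_2\Big(L\ln m+\frac{L^2}{\ln(2+L/\ln m)}\Big),\qquad c_2=c_2(\rho,A).$$
If the first term is the larger, then $L=\Omega(m/\ln m)$. Otherwise $L=\Omega(\sqrt m)$, so the denominator is $\Omega(\ln m)$, and $L^2=\Omega(m\ln m)$.
\end{proof}

\section{Discussion}\label{sec:discus}

\paragraph{Lower bounds for networks vs.\ lower bounds for the permanent.} Read in the contrapositive, Section \ref{sec:upper} gives the following.

\begin{corol}\label{th:barrier}
Each of the following statements implies that the permanent has no programs of polynomial length.
\begin{enumerate}
\item For $\rho=\sigma_2$ and every $A$, the depth bound in Theorem \ref{th:pieces} can be improved by an unbounded factor.
\item For some $\delta,r>0$, the VC-dimension of $\sigma_2$-architectures is $O(WL^{2-\delta}\ln^rW)$.
\item For $\rho=\sigma_2$ or $\rho=\varsigma$, and for some $d,n$, we have $E_\rho(W,L)\ge(WL)^{-n/d}W^{-o(1)}$ uniformly in $L$.
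\item There are $d,n,r$ such that, for every fixed $L$, we have $E_\varsigma(W,L)\ge c_L(W\ln^rW)^{-n/d}$ with some $c_L>0$.
\end{enumerate}
\end{corol}
\begin{proof}
Under (P), statement 1 contradicts Theorem \ref{th:saw}. Statements 2 and 3 contradict Theorem \ref{th:quad} with $L=\lfloor W^a\rfloor$. Statement 4 contradicts Theorem \ref{th:logistic}b) with $r+1$ in place of $r$.
\end{proof}

Statement 4 is the logistic analogue of the fixed-depth case of \cite[Theorem 4b]{yar17}. Theorem \ref{th:logistic} does not use (F3), so this statement would even exclude polynomial-size circuits for the permanent with arbitrary real constants. That is, it implies $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$.

\paragraph{Upper vs.\ lower complexity bounds.} For the sawtooth and the activation $\sigma_2$, the boundary is located exactly: depth $\Omega(\sqrt{m\ln m})$ is necessary, and any asymptotically larger bound refutes (P). For $F_{d,n}$ and $\ln W\le L\le W^a$, the bound \eqref{eq:known} for $\sigma_2$ is within logarithmic factors of the same boundary. We have not been able to transfer the gain of Theorem \ref{th:pieces} to the VC-dimension, because P\'olya's theorem concerns functions of one variable.

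\paragraph{Bounded vs.\ unbounded weights.} For ReLU networks, \eqref{eq:relu} holds however large the weights are. For logistic networks, Theorem \ref{th:bounded} gives the same bound as long as the weights are at most $\exp(W^{O(1)})$, and the same exponent up to $\exp\exp(W^{o(1)})$. By Corollary \ref{th:barrier}, a restriction on the weights cannot be dropped without proving Valiant's conjecture.

\paragraph{Conclusion.} The ReLU rate remains optimal for logistic networks at every depth, for all but enormous weights. Proving this for unrestricted weights, or for the squared ReLU, is at least as hard as proving that the permanent is hard. Our results give no such obstacle when the depth is unrestricted, because our extractors use at least one weight per digit. Whether logistic networks of arbitrary depth can polynomially beat the rate $W^{-2n/d}$ remains open.

\end{document}
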